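\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage{algorithmic}
\usepackage[ruled]{algorithm}
\usepackage[colorlinks]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\qed}{\hfill$\blacksquare$\vspace{.2cm}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vol}{{\rm vol}}
\def\a{{\bf a}}
\def\b{{\bf b}}
\def\c{{\bf c}}
\def\e{{\bf e}}
\def\hr{{\bf r}}
\def\hu{{\bf u}}
\def\x{{\bf x}}

\title{Lower Bounds on Ancilla Qubits for Unitary Implementations\\ of the Kaczmarz Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The quantum Kaczmarz method of Shao and Xiang uses $T$ ancilla qubits for $T$ steps in $n$ unknowns, and they asked how to reduce this number. We study the question for $n\geq4$ and for deterministic, measurement-free circuits that access the rows of the $T$ steps one at a time, on a fixed schedule, and are correct on every input. With one pass over the rows, $\log_2(1+T/n)+O(1)$ ancillas reproduce the original encoding of the iterate exactly. At constant normalization this count is optimal up to an additive constant, even if error $1/2$ is allowed. The original normalization is itself the smallest possible for exact one-pass circuits. Our main result allows the rows to be reread in any order. For fixed $n$, error $1/2$ and constant normalization, $O(T)$ accesses still require $\Omega(\log T)$ ancillas, and $O(1)$ ancillas require $T(\log T)^{1/4-o(1)}$ accesses. The ancilla bounds are proved for a zero right-hand side, so they also apply to the residual of coordinate descent and to products of block-encodings.
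\end{abstract}

\section{Introduction}

Row and column iterations solve a linear system by a long sequence of orthogonal projections. Let $\a_t\in\mathbb{R}^n$ be the row used in step $t$, scaled to unit norm, and let $b_t$ be its right-hand side. The Kaczmarz method \cite{Kaczmarz} is
\begin{equation}\label{row}
\x_t=(I_n-\a_t\a_t^T)\,\x_{t-1}+b_t\a_t,\qquad t=1,\ldots,T.
\end{equation}
If coordinate descent uses the unit column $\c_t$ in step $t$, then its residual satisfies
\begin{equation}\label{column}
\hr_t=(I_n-\c_t\c_t^T)\,\hr_{t-1},
\end{equation}
which is (\ref{row}) with $\b=(b_1,\ldots,b_T)=0$.

A projection discards information, and a unitary circuit has to keep that information somewhere. Shao and Xiang \cite{SX} take a new qubit in every step. From a unit vector $\x_0$, their algorithm prepares
\begin{equation}\label{target}
\frac{\|\x_T\|}{\mu_T}\ket{0}^{\otimes T}\ket{\x_T}+\ket{0^\bot}\ket{\cdots},
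\qquad \mu_T^2=1+\sum_{t=1}^T b_t^2,
\end{equation}
with $O(T)$ preparations of row states. Besides time, it has two costs: the $T$ ancilla qubits and the normalization $\mu_T$. They leave the reduction of the first as an open problem.

The closest earlier work concerns products of block-encodings. The compression gadget of Low and Wiebe \cite{LW} multiplies $T$ of them with $O(\log T)$ extra qubits. Vasconcelos and Gily\'en \cite{VG} ask whether fewer than $\lceil\log_2T\rceil$ are enough. They prove that the answer is no for \emph{exact} multiplication, within a class of circuits that apply the factors in order. They also show that approximation can remove the obstruction: $O(1)$ ancillas suffice if every block-encoding is within $O(1/T)$ of the identity. Gao and Ji \cite{GJ} bound from below the ancilla dimension of exact polynomial completions of ordered products. They also approximate a product of $T$ projections to constant error with $O(\sqrt T)$ queries in superposition and $\log_2T+O(1)$ ancillas.

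For sums, Zhang and Shao \cite{ZS} prove an ancilla--query tradeoff that permits both approximation and repeated queries. For the average of $T$ unitaries it needs error below $1/T$. It also needs each query to be controlled on a single ancilla state, and all other gates to act on the ancillas only. They raise the problem of proving tradeoffs in more general circuit models. For products, we know of no earlier logarithmic lower bound at constant error, even in one pass.

In this paper we prove such bounds, with no restriction on what a gate may do with the row that it reads. Fix $T$, $\b$, and a power of two $n\geq4$. Take $\x_0=\e_1$; any other known unit vector is reduced to this by a change of basis. The input is the sequence of unit vectors $\a_1,\ldots,\a_T\in\mathbb{R}^n$. Thus the row of each step is a separate input, as in a sweep through a system of $T$ equations. A \emph{row-access circuit} with $q$ qubits and $Q$ accesses prepares
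\begin{equation}\label{model}
\ket{\Psi}=G_Q(\a_{i_Q})\cdots G_2(\a_{i_2})\,G_1(\a_{i_1})\ket{0}^{\otimes q}.
\end{equation}
The \emph{schedule} $i_1,\ldots,i_Q$ is a fixed word over $\{1,\ldots,T\}$, and each $G_l$ is an arbitrary function from unit vectors to unitaries on all $q$ qubits. Gates that do not depend on the rows are absorbed into the $G_l$, and everything may depend on $\b$. Of the $q$ qubits, $\log_2 n$ form the system register and the others are ancillas. For $\mu\geq1$, the circuit is a \emph{$(\mu,\epsilon)$-encoding} of $\x_T$ if, on every input,
\begin{equation}\label{encoding}
\big\|\mu\,(\bra{0}\otimes I_n)\ket{\Psi}-\x_T\big\|\leq\epsilon .
\end{equation}
It is \emph{one-pass} if its schedule is $1,2,\ldots,T$. One access may contain any number of calls to a preparation unitary for that row, including controlled and inverse calls. When its recursion is unfolded, the algorithm of \cite{SX} is a one-pass $(\mu_T,0)$-encoding.

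Section \ref{sec:alg} gives a one-pass $(\mu_T,0)$-encoding with $\lceil\log_2(1+T/n)\rceil+2$ ancillas. Section \ref{sec:one} shows that in one pass it is essentially the best possible. No exact encoding has $\mu<\mu_T$, and for $\b=0$ every $(1,1/2)$-encoding has at least $\log_2(1+T/n)-15$ ancillas. Section \ref{sec:many} treats arbitrary schedules. For $\b=0$, error $1/2$, and fixed $n$ and $\mu$, the least number of ancillas compatible with $O(T)$ accesses is $\Theta(\log T)$, and a constant number of ancillas forces $T(\log T)^{1/4-o(1)}$ accesses.

The main idea is to measure the size of the set of states that the circuit can reach, and to show that it grows whenever two histories lead to the same iterate direction. This principle underlies Nayak's entropy bound for quantum automata \cite{Nayak}, and related potentials are used for regular branching programs \cite{BRRY}. The difficulty here is that a projection nearly preserves the norms of two vectors that it merges only if their directions are close. In our hard inputs they differ by $O(1/\sqrt T)$, far below the allowed error. We therefore use potentials, built from Gaussian width and Haar measure, that add up these small differences around a circle.

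The notation is as follows.
\begin{enumerate}
\item[i.] Logarithms are in base two, $N=2^q$, and $y_+=\max\{y,0\}$.
\item[ii.] The ancilla register is written first. We write $\ket{0}\,\x$ for $\|\x\|\ket{0}\ket{\x}$, and identify $\ket{0}\,\e_1$ with $\ket{0}^{\otimes q}$.
\end{enumerate}

\section{The compressed Kaczmarz algorithm}\label{sec:alg}

As in \cite{SX}, let $V_t$ be a unitary with $V_t\ket{0}=\ket{\a_t}$. Step $t$ of (\ref{row}) discards one number, $\a_t^T\x_{t-1}$, and puts $b_t$ in its place. So it is enough to give the step one extra \emph{basis state}, which holds $b_t$ before the step and the discarded number afterwards. This is a rank-one variant of the compression gadget \cite{LW}.

Take $\ell=\lceil\log(1+T/n)\rceil$ ancillas. Since $(2^\ell-1)n\geq T$, there are distinct computational basis states $\ket{\sigma_1},\ldots,\ket{\sigma_T}$ of the whole space whose ancilla parts are nonzero. Let $E_t$ exchange the basis states $\ket{0}\,\e_1$ and $\ket{\sigma_t}$. Let $\widehat V_t$ be $V_t$ controlled on all the ancillas being zero. Then
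\[
W_t=\widehat V_tE_t\widehat V_t^\dag
\]
exchanges $\ket{0}\,\a_t$ with $\ket{\sigma_t}$ and fixes every vector orthogonal to both.

\begin{algorithm}[ht]
\caption{\bf The compressed quantum Kaczmarz method}\label{alg}
\begin{algorithmic}[1]
\STATE Prepare $\ket{X_0}=\mu_T^{-1}\big(\ket{0}\,\e_1+\sum_{t=1}^Tb_t\ket{\sigma_t}\big)$ by $T$ rotations, the $t$-th acting in the plane of $\ket{0}\,\e_1$ and $\ket{\sigma_t}$.
\STATE For $t=1,\ldots,T$, set $\ket{X_t}=W_t\ket{X_{t-1}}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Algorithm \ref{alg} is a one-pass $(\mu_T,0)$-encoding of $\x_T$. It can be implemented with $\lceil\log(1+T/n)\rceil+2$ ancillas, one controlled call to each $V_t$ and each $V_t^\dag$, and $O(T\log(n+T))$ other one- and two-qubit gates.
\end{theorem}
{\em Proof.} By (\ref{row}) and induction on $t$,
\[
\mu_T\ket{X_t}=\ket{0}\,\x_t+\sum_{i\leq t}(\a_i^T\x_{i-1})\ket{\sigma_i}+\sum_{i>t}b_i\ket{\sigma_i}.
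\]
This proves the first claim. A circuit of $O(\log(n+T))$ CNOT gates fixes the all-zero state and maps $\ket{\sigma_t}$ to a basis state with a single one. Conjugation by it turns $E_t$, and the $t$-th rotation, into multiply controlled one-qubit gates. Their controls, and the control of $\widehat V_t$, can be computed and uncomputed with $O(\log(n+T))$ gates and two reusable work qubits \cite{Barenco}.
\qed

\section{The one-pass lower bounds}\label{sec:one}

We begin with the normalization. For $\b=(1,\ldots,1)$ we have $\mu_T=\sqrt{T+1}$, however small the iterates are. One might hope to avoid this growth by using more ancillas, but in one pass this is impossible.

\begin{theorem}\label{thm:mu}
For any $\b$ and $0\leq\epsilon\leq1$, every one-pass $(\mu,\epsilon)$-encoding of $\x_T$, on any number of qubits, satisfies
\[
\mu^2\geq(1-\epsilon)^2+\sum_{t=1}^T(|b_t|-\epsilon)_+^2 .
\]
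In particular, $\mu\geq\mu_T$ if $\epsilon=0$.
\end{theorem}
{\em Proof.} We use only the rows $\pm\e_2$ and $\e_3$. In step $t$, the row $\pm\e_2$ sets the second coordinate to $\pm b_t$, and the row $\e_3$ changes only the third coordinate. The first coordinate stays equal to $1$. Put $\phi_0=\ket{0}^{\otimes q}$ and
\[
\phi_t=\frac{G_t(\e_2)+G_t(-\e_2)}{2}\,\phi_{t-1},\qquad
\chi_t=\frac{G_t(\e_2)-G_t(-\e_2)}{2}\,\phi_{t-1}.
\]
The parallelogram law gives $\|\phi_t\|^2+\|\chi_t\|^2=\|\phi_{t-1}\|^2$, so
\begin{equation}\label{energy}
1=\|\phi_T\|^2+\sum_{t=1}^T\|\chi_t\|^2 .
\end{equation}
Let $F_t=G_T(\e_3)\cdots G_{t+1}(\e_3)$. For independent uniform signs $\xi_1,\ldots,\xi_t$, let $\ket{\Psi_\xi}$ be the output on the rows $\xi_1\e_2,\ldots,\xi_t\e_2,\e_3,\ldots,\e_3$. Then $F_t\chi_t=\E[\xi_t\ket{\Psi_\xi}]$. By (\ref{encoding}), the coefficient of $\ket{0}\,\e_2$ in $\mu F_t\chi_t$ is within $\epsilon$ of $b_t$. Hence $\mu\|\chi_t\|\geq(|b_t|-\epsilon)_+$. Likewise $\phi_T$ is an average of outputs, so the coefficient of $\ket{0}\,\e_1$ in $\mu\phi_T$ is within $\epsilon$ of $1$. Substitution in (\ref{energy}) finishes the proof.
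\qed

The systems in this proof are in general inconsistent, but all their iterates satisfy $\|\x_t\|^2\leq1+2\|\b\|_\infty^2$.

We turn to the ancillas. From now on $\b=0$, so the system is consistent and $\mu_T=1$. The hard inputs drag the iterate slowly around a circle, as in the Zeno construction of Aharonov and Vardi \cite{AV}. For $1\leq m\leq T$, put
\[
L=2\lceil5\sqrt m\,\rceil,\qquad \delta=2\pi/L,
\]
so that $10\sqrt m\leq L\leq12\sqrt m$. For $j\in\mathbb{Z}_L$, define
\[
\hu_j=\cos(j\delta)\,\e_1+\sin(j\delta)\,\e_2,\qquad
\hu_j^\bot=-\sin(j\delta)\,\e_1+\cos(j\delta)\,\e_2 .
\]
A \emph{walk} of length $t\leq m$ is a sequence $j_0=0,j_1,\ldots,j_t$ in $\mathbb{Z}_L$ with $j_s-j_{s-1}\in\{0,1\}$. If $t\geq L-1$, then every $j$ is the endpoint of some walk of length $t$. Suppose that steps $v_1<\cdots<v_m$ have been selected. The \emph{input of the walk} has $\a_{v_s}=\hu_{j_s}^\bot$ for $1\leq s\leq t$, and the row $\e_3$ in all other steps.

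\begin{lemma}\label{lem:walk}
Let $\ket{\Psi}$ be the output of a $(\mu,1/2)$-encoding on the input of a walk, and let $\gamma=1/(4\mu)$. Then ${\rm Re}\,(\bra{0}\otimes\hu_j^T)\ket{\Psi}$ is at least $\gamma$ if the walk ends at $j$, and at most $-\gamma$ if it ends at $j+L/2$.
\end{lemma}
{\em Proof.} The iterate stays in the span of $\e_1,\e_2$, where the row $\e_3$ has no effect. The step with row $\hu_j^\bot$ fixes $\hu_j$ and maps $\hu_{j-1}$ to $(\cos\delta)\hu_j$. So $\x_T=\rho\,\hu_{j_t}$, where
\[
\rho\geq(\cos\delta)^m\geq1-m\delta^2/2\geq1-2\pi^2/100>3/4 .
\]
Now use (\ref{encoding}) and $\hu_{j+L/2}=-\hu_j$.
\qed

To measure sets of states, regard $\mathbb{C}^N$ as $\mathbb{R}^{2N}$ with inner product $g\cdot\psi={\rm Re}\,\langle g|\psi\rangle$. Let $g$ be a standard Gaussian vector in this space. For a finite nonempty set $S$ of unit vectors, put
\[
h_S(g)=\max_{\psi\in S}g\cdot\psi,\qquad \omega(S)=\E\,h_S(g).
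\]
The Gaussian width $\omega(S)$ is unchanged by unitaries, and $0\leq\omega(S)\leq\E\|g\|\leq\sqrt{2N}$. Since $h_{S\cup S'}=\max\{h_S,h_{S'}\}$, we have
\begin{equation}\label{union}
\omega(S\cup S')=\frac{\omega(S)+\omega(S')}{2}+\frac12\,\E|h_S-h_{S'}| .
\end{equation}
The last term obeys the triangle inequality, which is what allows us to sum around the circle.

\begin{theorem}\label{thm:one}
Let $\b=0$. Every one-pass $(\mu,1/2)$-encoding of $\x_T$ has $2^q\geq T/(96\mu)^2$. Its number of ancillas is therefore at least
\[
\log(1+T/n)-2\log\mu-15 .
\]
\end{theorem}
{\em Proof.} The first claim is trivial for $T<576$, so assume that $T\geq576$. Select all $m=T$ steps. Let $S_t(j)$ be the set of states reached after $t$ accesses by the walks of length $t$ that end at $j$. Then
\begin{equation}\label{recursion}
S_{t+1}(j)=G_{t+1}(\hu_j^\bot)\big(S_t(j)\cup S_t(j-1)\big).
\end{equation}
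For $L-1\leq t\leq T$ these sets are nonempty, and we define $\Phi_t=\sum_j\omega(S_t(j))$. Fix $L-1\leq t<T$ and write $h_j=h_{S_t(j)}$. By (\ref{union}) and (\ref{recursion}),
\begin{equation}\label{gain}
\Phi_{t+1}-\Phi_t=\frac12\sum_{j\in\mathbb{Z}_L}\E|h_j-h_{j-1}|\geq\E|h_0-h_{L/2}| ,
\end{equation}
where we applied the triangle inequality on each of the two arcs between $0$ and $L/2$.

With $F_t=G_T(\e_3)\cdots G_{t+1}(\e_3)$, consider the unit vector $f=F_t^\dag\ket{0}\,\e_1$. By Lemma \ref{lem:walk}, $f\cdot\psi\geq\gamma$ on $S_t(0)$ and $f\cdot\psi\leq-\gamma$ on $S_t(L/2)$. Write $g=g'+zf$, where $g'\cdot f=0$ and $z$ is a standard normal variable independent of $g'$. For fixed $g'$, the function $h_0-h_{L/2}$ is continuous and piecewise linear in $z$, and all its slopes are at least $2\gamma$. So it has a zero $z_0=z_0(g')$, and its absolute value is at least $2\gamma|z-z_0|$. Since $z$ has median zero,
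\[
\E|h_0-h_{L/2}|\geq2\gamma\,\E|z-z_0|\geq2\gamma\,\E|z|=2\gamma\sqrt{2/\pi}\geq\sqrt2\,\gamma .
\]
Summing (\ref{gain}) and using $0\leq\Phi_t\leq L\sqrt{2N}$, we obtain $(T-L)\gamma\leq L\sqrt N$. Hence
\[
\sqrt N\geq\gamma\Big(\frac{\sqrt T}{12}-1\Big)\geq\frac{\sqrt T}{96\mu}.
\]
Finally, for every $T$ the number $q-\log n$ of ancillas is at least $(\log(T/n)-2\log\mu-14)_+$, while $\log(1+T/n)\leq1+(\log(T/n))_+$.
\qed

\begin{remark}{\rm
It matters that the projections do not commute. Put $\Pi_t=\a_t\a_t^T$. On a $D$-dimensional ancilla, let $Z={\rm diag}(e^{i\theta_1},\ldots,e^{i\theta_D})$. Apply the gates
\begin{equation}\label{finger}
I_D\otimes(I_n-\Pi_t)+Z\otimes\Pi_t,\qquad t=1,\ldots,T,
\end{equation}
between two Hadamard transforms of the ancilla. If the $\Pi_t$ commute, the encoded operator is $D^{-1}\sum_d\exp(i\theta_d\sum_t\Pi_t)$. By Hoeffding's inequality, some choice of $D=O(\log T)$ angles has $|D^{-1}\sum_de^{i\theta_dw}|\leq1/2$ for $w=1,\ldots,T$. So $\log\log T+O(1)$ ancillas give error $1/2$ on all commuting inputs. This is the fingerprinting idea of Ambainis and Freivalds \cite{AF}.
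}\end{remark}

\section{The lower bounds for repeated access}\label{sec:many}

A circuit that returns to an earlier row can uncompute its garbage, so the argument of Section \ref{sec:one} no longer applies. The basic idea is to follow whole pieces of the circuit instead of states. We look for many steps on which the circuit splits into a few pieces, each of which grows outwards as the iteration advances. The tuple of unitaries computed by these pieces then evolves reversibly.

Call a schedule \emph{$r$-nested} on the steps $v_1<\cdots<v_m$ if it has the following property. After all other letters are deleted, the word can be cut into $r$ consecutive pieces so that, in every piece and for every $s$, the occurrences of $v_1,\ldots,v_s$ together form one contiguous block, possibly empty.

\begin{lemma}\label{lem:volume}
Let $\b=0$. If the schedule of a $(\mu,1/2)$-encoding of $\x_T$ is $r$-nested on $m$ steps, then
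\[
\sqrt m\leq36\,rN^2\log(12r\mu).
\]
\end{lemma}
{\em Proof.} Put the row $\e_3$ in every step other than $v_1,\ldots,v_m$. The gates of those steps become constant. Absorb each of them into the next gate that accesses a selected step, or into a final constant unitary $U$ if there is no such gate. Let $Y_l^{(s)}$ be the ordered product of the gates in piece $l$ that access $v_1,\ldots,v_s$, with $Y_l^{(0)}=I_N$. By nestedness,
\begin{equation}\label{grow}
Y_l^{(s)}=A_{l,s}(\a_{v_s})\,Y_l^{(s-1)}A'_{l,s}(\a_{v_s}),\qquad
\ket{\Psi}=UY_r^{(m)}\cdots Y_1^{(m)}\ket{0}^{\otimes q},
\end{equation}
for some unitary-valued functions $A_{l,s}$ and $A'_{l,s}$.

The tuple $Y^{(s)}=(Y_1^{(s)},\ldots,Y_r^{(s)})$ lies in $\mathcal X={\rm U}(N)^r$. Give $\mathcal X$ the metric $\max_l\|Y_l-Y'_l\|$, in the operator norm, and the Haar probability measure $\vol$. For each fixed row, the update in (\ref{grow}) is a bijective isometry of $\mathcal X$ that preserves $\vol$.

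Put $\eta=\gamma/r=1/(4r\mu)$. The set $\mathcal X$ lies in the unit ball of a real normed space of dimension $2rN^2$. By the usual volume comparison, a maximal subset with pairwise distances at least $\eta$ has at most $(3/\eta)^{2rN^2}$ points. The open $\eta$-balls around these points cover $\mathcal X$, and all such balls have the same measure. Thus every open $\eta$-ball has measure at least
\begin{equation}\label{ball}
(12r\mu)^{-2rN^2}.
\end{equation}

Let $B_s(j)$ be the open $\eta$-neighborhood of the set of tuples $Y^{(s)}$ produced by the walks of length $s$ that end at $j$. As in (\ref{recursion}), $B_{s+1}(j)$ is the image of $B_s(j)\cup B_s(j-1)$ under the update for the row $\hu_j^\bot$. Hence
\begin{equation}\label{volrec}
\vol\,B_{s+1}(j)=\vol\,B_s(j)+\vol\big(B_s(j-1)\setminus B_s(j)\big).
\end{equation}
Moreover, $B_s(j)$ and $B_s(j+L/2)$ are disjoint. Indeed, if the remaining rows are all $\e_3$, then by (\ref{grow}) the output is an $r$-Lipschitz function of $Y^{(s)}$. By Lemma \ref{lem:walk}, walks with opposite endpoints give outputs at distance at least $2\gamma$. Their tuples are therefore at distance at least $2\eta$.

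Fix $L-1\leq s<m$, write $B_j=B_s(j)$, and choose $j^*$ with $\vol\,B_{j^*}$ largest. A point of $B_{j^*}$ is not in $B_{j^*+L/2}$. Going around the circle from $j^*$, we find a $j$ for which it lies in $B_{j-1}\setminus B_j$. So $\sum_j\vol(B_{j-1}\setminus B_j)\geq\vol\,B_{j^*}$, and (\ref{volrec}) gives
\[
\prod_{j}\frac{\vol\,B_{s+1}(j)}{\vol\,B_s(j)}
=\prod_j\Big(1+\frac{\vol(B_{j-1}\setminus B_j)}{\vol\,B_j}\Big)
\geq1+\frac{\sum_j\vol(B_{j-1}\setminus B_j)}{\vol\,B_{j^*}}\geq2 .
\]
The product of the $L$ volumes thus at least doubles in every step. At $s=L-1$ each factor is at least (\ref{ball}), and at $s=m$ each factor is at most $1$. It follows that
\[
m-L\leq2rN^2L\log(12r\mu),
\]
which also holds trivially if $m<L$. Therefore $\sqrt m/12\leq m/L\leq3rN^2\log(12r\mu)$.
\qed

This already covers circuits that repeat a one-pass procedure and its inverse, as amplitude amplification and singular value transformation do. A \emph{sweep} is one of the words $1,\ldots,T$ and $T,\ldots,1$. A concatenation of $p$ sweeps is $p$-nested on all $T$ steps, so we obtain the following.

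\begin{corollary}\label{cor:sweep}
Let $\b=0$. Every $(\mu,1/2)$-encoding of $\x_T$ whose schedule consists of $p$ sweeps has
\[
q\geq\tfrac14\log T-\tfrac12\log\big(36p\log(12p\mu)\big).
\]
\end{corollary}

For example, $T^{0.49}$ sweeps still need $\Omega(\log T)$ qubits if $\mu$ is polynomial in $T$.

For a general schedule, the nested steps have to be found. Restricting a branching program to a well-ordered set of variables is an established technique. See Barrington and Straubing \cite{BS} for a Ramsey argument, and Anderson et al.\ \cite{AFSSV} for the use of the Erd\H{o}s--Szekeres theorem on read-$k$ words. We need the following version, whose second estimate remains useful when the number of reads grows.

\begin{lemma}\label{lem:nested}
Let $T,K\geq2$, and suppose that at least $T/2$ letters occur exactly $K$ times in a schedule. Put $M=(T/2)^{1/K}/(2K^2)$. Then, for some $r\leq K$, the schedule is $r$-nested on $m$ steps, where
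\[
m\geq\max\big\{M^{1/2^K},\ (\log M)/K\big\}.
\]
\end{lemma}
{\em Proof.} Put $R=(T/2)^{1/K}$, and let $V$ be the set of letters that occur exactly $K$ times. Let $p_1(v)<\cdots<p_K(v)$ be the positions of $v\in V$. For $1\leq i<K$, call the open interval $(p_i(v),p_{i+1}(v))$ the $i$-th \emph{gap} of $v$.

Firstly, we choose the cuts. Start with $C=\emptyset$. Suppose that, for some $i\notin C$, a point $z\in\mathbb{Z}+\frac12$ lies in the $i$-th gap of at least $|V|/R$ letters of $V$. Then replace $V$ by the set of these letters, cut the schedule at $z$, and add $i$ to $C$. Repeat as long as possible. Throughout the process $|V|\geq R^{K-|C|}$ and $|C|\leq K-1$. At the end we have $|V|\geq R$ and $r=|C|+1\leq K$ pieces. For every $v\in V$, the cut made for $i\in C$ lies in the $i$-th gap of $v$. So $v$ occurs in every piece. Let $J_l(v)$ be the closed interval from its first to its last occurrence in piece $l$.

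Secondly, we make these intervals disjoint. Join distinct $u,v\in V$ by an edge if $J_l(u)$ meets $J_l(v)$ for some $l$. In that case a position $p$ of one of the two letters lies in the $i$-th gap of the other, for some $i\notin C$, and so does $p+\frac12$. There are $K|V|$ choices of $p$ and at most $K-1$ choices of $i$. By the stopping rule, each choice accounts for fewer than $|V|/R$ edges. The average degree $d$ is therefore at most $2K(K-1)|V|/R$. By Tur\'an's theorem there is an independent set $V'$ with
\[
|V'|\geq\frac{|V|}{1+d}\geq\frac{R}{1+2K(K-1)}\geq M .
\]
In each piece, the intervals $J_l(v)$ for $v\in V'$ are disjoint, so they define a linear order on $V'$.

Thirdly, we select the steps in two ways and keep the larger selection. By the Erd\H{o}s--Szekeres theorem, any sequence of $y$ distinct numbers has a monotone subsequence of length at least $\sqrt y$. Applying it once for each piece leaves at least $|V'|^{1/2^r}\geq M^{1/2^K}$ letters on which each of the $r$ orders is increasing or decreasing. The schedule is $r$-nested on them.

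Alternatively, select the largest letter $v$ of $V'$. Divide the other letters into at most $2^r$ classes, according to the side of $v$ on which they lie in each order. Keep a largest class, and repeat until no letter is left. If $m$ letters are selected, then
\[
|V'|\leq1+2^r+\cdots+2^{r(m-1)}<2^{rm},
\]
so $m\geq(\log M)/K$. List them as $v_1<\cdots<v_m$. In each piece, $v_1,\ldots,v_{s-1}$ all lie on the same side of $v_s$, for every $s$. Hence no larger selected letter occurs between two occurrences of $v_1,\ldots,v_s$, and the schedule is $r$-nested on these steps.
\qed

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $\b=0$, $T\geq2$, and let $k$ be a positive integer. Every $(\mu,1/2)$-encoding of $\x_T$ with $q$ qubits and $Q\leq kT$ accesses, on any schedule, satisfies
\begin{equation}\label{main1}
q\geq\frac{\log T}{8k\,4^k}-\frac12\log\big(k\log(24k\mu)\big)-4
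\end{equation}
and, with an absolute implied constant,
\begin{equation}\label{main2}
\log T=O\big(16^q\,k^4\log^2(24k\mu)\big).
\end{equation}
In particular, if $n$ is fixed and $\mu$ is at most polynomial in $T$, then $O(T)$ accesses require $\Omega(\log T)$ ancillas. If $n$, $\mu$ and the number of ancillas are bounded, then
\[
Q=\Omega\Big(\frac{T(\log T)^{1/4}}{\sqrt{\log\log T}}\Big).
\]
\end{theorem}
{\em Proof.} Put $K=2k$. At least $T/2$ letters occur at most $K$ times. By appending identity gates, we may assume that each of them occurs exactly $K$ times. Lemmas \ref{lem:volume} and \ref{lem:nested} give
\begin{equation}\label{both}
\max\big\{M^{1/2^K},\ (\log M)/K\big\}\leq\big(36KN^2\log(12K\mu)\big)^2,
\end{equation}
where $\log M=(\log T)/K-1/K-\log(2K^2)$. Since $1/K+\log(2K^2)\leq2^K$ for $K\geq2$, the first term of the maximum yields
\[
\frac{\log T}{K2^K}-1\leq4q+2\log\big(72k\log(24k\mu)\big).
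\]
This implies (\ref{main1}), because $\frac14+\frac12\log72<4$. The second term yields
\[
\log T\leq1+K\log(2K^2)+36^2K^4N^4\log^2(12K\mu),
\]
which implies (\ref{main2}). The first consequence is (\ref{main1}) with constant $k$. The second is (\ref{main2}) with $k=\max\{1,\lceil Q/T\rceil\}$.
\qed

Nothing was assumed about how a gate uses its row, so the bounds carry over to black-box multiplication.

\begin{corollary}\label{cor:product}
Consider a measurement-free circuit on $q$ qubits that receives block-encodings $U_1,\ldots,U_T$ of $4\times4$ matrices $P_1,\ldots,P_T$, each with one ancilla. Suppose that it calls them one at a time on a fixed schedule, with controls and inverses allowed, and that it always block-encodes $P_T\cdots P_1$ with normalization $\mu\geq1$ and error at most $1/2$. If it calls them once each in order, then $q\geq\log T-2\log\mu-14$. If $T\geq2$ and it makes at most $kT$ calls in any order, for a positive integer $k$, then (\ref{main1}) and (\ref{main2}) hold.
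\end{corollary}
{\em Proof.} Take $P_t=I_4-\a_t\a_t^T$ and, as in \cite{SX}, $U_t=I_2\otimes P_t+X\otimes(I_4-P_t)$, where $X$ is the Pauli matrix. Applied to $\ket{0}\,\e_1$, the circuit is a $(\mu,1/2)$-encoding of $\x_T$ with $n=4$ and $\b=0$. Theorems \ref{thm:one} and \ref{thm:main} apply.
\qed

So for general factors applied once each in order, at constant normalization, error $1/2$ saves only $O(1)$ qubits from the exact bound of \cite{VG}. By (\ref{column}), Theorems \ref{thm:upper}, \ref{thm:one} and \ref{thm:main} also hold for the residual state of coordinate descent with a known unit vector $\hr_0$, with columns in place of rows.

\begin{remark}{\rm
Two assumptions in the ancilla bounds cannot be dropped. If intermediate measurements are allowed, one ancilla can be postselected after each $U_t$ and then reused. If the circuit may be random, replace $Z$ in (\ref{finger}) by a fresh diagonal matrix of independent uniform signs in each step. The encoded vector is then an average of $D$ independent unit vectors with mean $\x_T$, so its mean square error is at most $1/D$. Hence $O(1)$ ancillas give error $1/2$ with probability $0.99$ on any \emph{fixed} input. This is a form of phase randomization \cite{BKS}. By Theorem \ref{thm:one}, once $T/(nD)$ is large, no choice of the signs works on all inputs.
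}\end{remark}

\section{Conclusions}

For one-pass unitary circuits, both overheads of the quantum Kaczmarz method are now determined. The normalization in \cite{SX} cannot be lowered in an exact encoding. The $T$ ancillas can be reduced to $\log(1+T/n)+O(1)$, and for $\b=0$ and constant normalization this is optimal even at error $1/2$. In fixed dimension, rereading the rows does not help by more than a constant factor unless the number of accesses is superlinear in $T$.

We do not claim that the dependence on $k$ in Theorem \ref{thm:main} is sharp. That theorem also bounds the total number of qubits, so (\ref{main1}) gives information about ancillas only when $n$ is at most a small power of $T$, depending on $k$. We do not know whether $O(T)$ accesses in arbitrary order require $\Omega(\log(T/n))$ ancillas for all $n<T$.

\end{document}
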